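\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Convex Regularization Paths at Nearly the Worst-Case Cost of One Approximately Stationary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuation is popular because a whole regularization path often seems to cost little more than a single fit. We prove a worst-case version of this belief when accuracy is measured by the Euclidean violation $\eps$ of the optimality conditions. The loss is convex and $L$-smooth, with suboptimality at most $\Delta$ at the origin. The regularizer is closed, convex, minimal at the origin and accessed through its proximal operator. A single value of the hyperparameter then requires of order $N=\sqrt{L\Delta}/\eps$ gradients. We solve the problem for \emph{all} values in a range of ratio $2^B$ with $O(BN\log^{3/2}N)$ gradients, whereas a grid combined with an optimal solver guarantees $O(BN^2)$. No strong convexity or condition on the design is needed. For an average of $n$ convex $L$-smooth losses, a randomized version uses $\widetilde O(B(n+\sqrt nN))$ component gradients, and we show that a single value already requires of order $n+\sqrt nN$. If the average is also strongly convex with condition number $\kappa$, objective error $\gamma$ along the whole path costs $\widetilde O(B(n+\sqrt{n\kappa\Delta/\gamma}))$. For fixed $B$ and $8\le\kappa\le n$, this is optimal up to logarithms. The method bisects the range and interpolates both the previous solutions and their residuals.
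\end{abstract}

\section{Introduction}

A regularized estimator is rarely computed only once, since the right amount of regularization is not known beforehand. The standard example is the Lasso \cite{Tib}. For observations $y\in\bbR^n$ and a design $X\in\bbR^{n\times p}$, it solves
\begin{equation}\label{eq:lasso}
\min_{\beta\in\bbR^p}\ \frac12\norm{y-X\beta}^2+\lambda\norm{\beta}_1\enspace,
\end{equation}
and one usually wants its solutions over a whole range of $\lambda$.

This path is piecewise linear and can be followed exactly \cite{Efron}, but it may have exponentially many pieces \cite{MY}. Practical solvers go through a grid instead, and start each problem from the previous approximate solution \cite{Friedman}. The number of grid points needed for a given objective error is well studied \cite{Giesen,MY,SafeGrid}. Less is known about the total work. Xiao and Zhang \cite{XZ} bound it, for one target value, under restricted eigenvalue conditions. Methods based on differential equations \cite{LG} or on basis expansions \cite{DGG} improve on grid search for smooth and strongly convex objectives, which excludes \eqref{eq:lasso}. For general regularizers, Ndiaye and Takeuchi \cite{NT} ask how the grid and the intermediate tolerances should be chosen to minimize the total cost. They obtain a linear rate in the number of subproblems. They also note that it does not control the cost, and that they know of no path design with a systematic speed-up.

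We study the total cost under the criterion that a solver can always check, namely the violation of the optimality conditions. Versions of it are used along the path in \cite{MY,XZ,LG}. For one problem its complexity is known. With an $L$-smooth convex loss and initial suboptimality $\Delta$, a violation at most $\eps$ takes $O(N)$ gradients, where $N=\sqrt{L\Delta}/\eps$ \cite{KF,LPR}, and deterministic methods cannot do better \cite{CDHS}. Finite sums are treated in \cite{ZTSC}. Such a point remains valid under a relative change of $\lambda$ of order $1/N$. These results therefore give $O(N^2)$ gradients for each halving of $\lambda$, and we know of no better published guarantee in this generality. The question is whether the size of the grid and the cost of a solve really have to be multiplied.

\paragraph{Contributions.}
We show that, up to logarithms, they only have to be added. The following results hold under assumption (A) below, on a range $[2^{-B}\lambda_0,\lambda_0]$.
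\begin{itemize}
\item Any $T$ prescribed values can be solved with $O(T+BN\log^{3/2}(2T))$ gradients, and the entire range with $O(BN\log^{3/2}(2N))$ gradients (Theorems~\ref{th:grid} and~\ref{th:path}). This covers the Lasso with any design.
\item For an average of $n$ convex $L$-smooth losses, the entire range costs $\widetilde O(B(n+\sqrt nN))$ component gradients (Theorem~\ref{th:sum}). Randomized algorithms need of order $n+\sqrt nN$ for a single value (Proposition~\ref{pr:single}).
\item With strong convexity and a fixed range, we determine up to logarithms the complexity of approximating the path in objective value, for condition numbers between $8$ and $n$ (Corollary~\ref{co:gap} and Proposition~\ref{pr:gap}).
\end{itemize}
The main new ingredient is an identity (Lemma~\ref{lm:split}) that charges the work of all intermediate subproblems to one budget of order $\Delta$.

\paragraph{Notation.}
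We write $[n]=\{1,\dots,n\}$ and $\norm{\cdot}$ for the Euclidean and operator norms. The proximal operator $\prox_\psi(x)$ is the minimizer of $\psi+\norm{\cdot-x}^2/2$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithms.

\paragraph{Regularity assumption.}
\begin{itemize}
\item[(A)] The loss $F:\bbR^p\to\bbR$ is convex, its gradient is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$. The regularizer $\Omega:\bbR^p\to[0,+\infty]$ is closed and convex, with $\Omega(0)=0$.
\item[(A$_n$)] In addition, $F=\frac1n\sum_{i=1}^nf_i$, where each $f_i$ is convex with an $L$-Lipschitz gradient.
\end{itemize}

\section{Problem Setup}

For $\lambda>0$, we consider the objective and the residual
\begin{equation*}
P_\lambda(\beta)=F(\beta)+\lambda\Omega(\beta),\qquad
\Res_\lambda(\beta)=\inf\{\norm r:\ r\in\partial P_\lambda(\beta)\}\enspace.
\end{equation*}
For the Lasso, (A) holds with $L=\norm X^2$ and $\Delta=\norm y^2/2$. It also covers logistic and Huber losses, and group, nuclear and total variation penalties.

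Fix $\lambda_0>0$, an integer $B\ge1$ and a tolerance $\eps>0$ such that
\begin{equation*}
N:=\sqrt{L\Delta}/\eps\ \ge1\enspace.
\end{equation*}
An \emph{$\eps$-stationary path} is a map $\lambda\mapsto\beta(\lambda)$ that can be evaluated without further access to $F$ and satisfies
\begin{equation*}
\Res_\lambda(\beta(\lambda))\le\eps\qquad\text{for every }\lambda\in[2^{-B}\lambda_0,\lambda_0]\enspace.
\end{equation*}
Algorithms know $L$, $\Delta$ and $\Omega$. We count evaluations of $\nabla F$, or of one $\nabla f_i$ under (A$_n$). Our methods use a proportional number of vector operations and of calls to $\Omega$ and its proximal operator. Evaluating their output at a given $\lambda$ takes at most one proximal step.

The usual argument for warm starts does not apply here. For losses such as least squares, an \emph{exact} solution has objective error $O(\Delta h^2)$ after a relative change $h$ of $\lambda$ \cite{SafeGrid,NT}, which suggests that the next problem costs only $O(1+hN)$. An early stopped solution has no such property. In \eqref{eq:lasso} with $n=p=1$, $y=1$ and $X=\eps$, the point $\beta=0$ has residual at most $\eps$ for all $\lambda$, while its objective error at $\lambda=\eps/2$ is $\Delta/4$. We will instead modify the subproblems so that the available points become exact solutions.

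\section{Recursive Regularization with a Shared Budget}

A \emph{node} is a triple $a=(\lambda_a,\beta_a,r_a)$ with $r_a\in\partial P_{\lambda_a}(\beta_a)$. Its point $\beta_a$ is an exact minimizer of the tilted objective
\begin{equation*}
\Phi_a=P_{\lambda_a}-\ip{r_a}{\cdot}\enspace.
\end{equation*}
For two nodes, we add up the errors made by using each one as a warm start for the other:
\begin{align}
D(a,b)&=[\Phi_a(\beta_b)-\Phi_a(\beta_a)]+[\Phi_b(\beta_a)-\Phi_b(\beta_b)]\label{eq:D1}\\
&=(\lambda_a-\lambda_b)\big(\Omega(\beta_b)-\Omega(\beta_a)\big)+\ip{r_b-r_a}{\beta_b-\beta_a}\enspace.\label{eq:D2}
\end{align}
Both brackets in \eqref{eq:D1} are nonnegative. When $\lambda_a>\lambda_b$, we call $S(a,b)=D(a,b)/(\lambda_a-\lambda_b)\ge0$ the \emph{budget} of the interval.

\begin{lemma}[Stepwise budget]\label{lm:split}
Let $a,m,b$ be nodes with $\lambda_a>\lambda_b$ and $\lambda_m=(1-\alpha)\lambda_a+\alpha\lambda_b$, where $\alpha\in(0,1)$. Set
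\begin{equation}\label{eq:interp}
\bar\beta=(1-\alpha)\beta_a+\alpha\beta_b,\qquad \bar r=(1-\alpha)r_a+\alpha r_b\enspace,
\end{equation}
and $w=\ip{r_m-\bar r}{\bar\beta-\beta_m}$. Then
\begin{equation*}
S(a,m)+S(m,b)=S(a,b)-\frac{w}{\alpha(1-\alpha)(\lambda_a-\lambda_b)}\enspace.
\end{equation*}
\end{lemma}

Lemma~\ref{lm:split} tells us how to insert a node. We should start from $\bar\beta$ and aim at the residual $\bar r$ rather than at zero. We also need a solver that returns $w\ge0$, and that works for a long time only when $w$ is large.

Given $\lambda$, $\bar\beta$, $\bar r$ and a tolerance $\tau>0$, let $\Phi=P_\lambda-\ip{\bar r}{\cdot}$. The routine $\texttt{Correct}(\lambda,\bar\beta,\bar r,\tau)$ tries $\sigma=L,L/4,L/16,\dots$ in turn. Each trial finds $\beta$ and $\xi\in\partial\Phi(\beta)$ with
\begin{equation}\label{eq:trial}
\norm{\xi+\sigma(\beta-\bar\beta)}\le\frac\sigma2\norm{\beta-\bar\beta}\enspace.
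\end{equation}
At the first trial with $\norm\xi\le\tau$, it returns the node $(\lambda,\beta,\bar r+\xi)$.

\begin{lemma}[Cost of a correction]\label{lm:correct}
Assume (A), $\bar\beta\in\dom\Omega$ and $\inf\Phi>-\infty$. Then \texttt{Correct} terminates. At its last trial, $w=\ip{\xi}{\bar\beta-\beta}$ satisfies
\begin{equation*}
0\le w\le\Phi(\bar\beta)-\Phi(\beta),\qquad
\frac L\sigma\le1+\frac{648Lw}{\tau^2},\qquad
\norm{\beta-\bar\beta}\le\frac{36w}\tau+\frac{2\tau}L\enspace.
\end{equation*}
It can be implemented deterministically with $O(1+\sqrt{Lw}/\tau)$ gradients.
\end{lemma}

The parts of this routine are classical. Condition \eqref{eq:trial} is a relative error proximal step \cite{SS}, and searches over the proximal parameter appear in \cite{MS,LOZ}. Subtracting a residual is reminiscent of the Newton homotopy \cite{AG}, and bisection is used in sandwich approximations of convex functions \cite{Rote}. Algorithm~\ref{alg} combines them through Lemma~\ref{lm:split}.

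\begin{algorithm}[t]
\caption{Continuation by bisection with interpolated residuals}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} grid $\lambda_0>\dots>\lambda_T\ge\lambda_0/2$ with $T\ge1$, tolerance $\eps$
\STATE Set $J=\lceil\log_2T\rceil$ and $\tau=\eps/(J+1)$
\STATE Compute nodes $0$ and $T$ as $\texttt{Correct}(\lambda_0,0,0,\tau)$ and $\texttt{Correct}(\lambda_T,0,0,\tau)$
\WHILE{two consecutive computed indices $a<b$ satisfy $b-a\ge2$}
\STATE Set $m=\lfloor(a+b)/2\rfloor$ and $\alpha=(\lambda_a-\lambda_m)/(\lambda_a-\lambda_b)$
\STATE Compute node $m$ as $\texttt{Correct}(\lambda_m,\bar\beta,\bar r,\tau)$, with $\bar\beta,\bar r$ from \eqref{eq:interp}
\ENDWHILE
\STATE {\bfseries Return:} the nodes $(\lambda_t,\beta_t,r_t)$ for $t=0,\dots,T$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Total budget]\label{pr:budget}
Assume (A), and let $w_t$ be the value of $w$ at node $t$ of Algorithm~\ref{alg}. However the trials \eqref{eq:trial} are implemented, $\norm{r_t}\le\eps$ for all $t$, and
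\begin{equation*}
\sum_{t=0}^T\sqrt{w_t}\le(2+7\sqrt J)\sqrt\Delta,\qquad
\sum_{t=1}^TS(t-1,t)\le\frac{153\,\Delta}{\lambda_0-\lambda_T}\enspace.
\end{equation*}
\end{proposition}

\begin{theorem}[Prescribed grid]\label{th:grid}
Assume (A). Given any $T$ values of $\lambda$ in $[2^{-B}\lambda_0,\lambda_0]$, a deterministic algorithm finds a point of residual at most $\eps$ for each of them with a total of
\begin{equation*}
O\big(T+BN\log^{3/2}(2T)\big)\quad\text{gradients}\enspace.
\end{equation*}
\end{theorem}

Solving the problems separately guarantees $O(TN)$. The grid in Theorem~\ref{th:grid} is arbitrary, and the algorithm does not need to know $\Delta$.

\subsection{Between the Grid Points}

When $D(a,b)$ is small, the interval between two nodes can be crossed with one cheap step per value of $\lambda$. We describe this under (A$_n$), and exact gradients correspond to $n=1$. Define
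\begin{equation*}
\lambda_\alpha=(1-\alpha)\lambda_a+\alpha\lambda_b,\qquad
\Psi_\alpha=\lambda_\alpha\Omega-\ip{(1-\alpha)r_a+\alpha r_b}{\cdot}\enspace.
\end{equation*}
Given a step size $\eta$ and an integer $M$, let $h=1/(2M)$, $x_0=x(0)=\beta_a$ and $v_0=\nabla F(\beta_a)$. For $k=0,\dots,M-1$, draw $i_k$ uniformly and independently in $[n]$, and set
\begin{equation}\label{eq:sweep}
\begin{aligned}
x(\alpha)&=\prox_{\eta\Psi_\alpha}(x_k-\eta v_k)\quad\text{for }\alpha\in(kh,(k+1)h]\enspace,\\
x_{k+1}&=x((k+1)h)\enspace,\\
v_{k+1}&=v_k+\nabla f_{i_k}(x_{k+1})-\nabla f_{i_k}(x_k)\enspace.
\end{aligned}
\end{equation}
The last line is the recursive gradient estimator of \cite{SARAH,SPIDER}. We call \eqref{eq:sweep} a \emph{sweep}. It covers the half of the interval next to $a$, and exchanging $a$ and $b$ covers the other half.

\begin{lemma}[Sweep]\label{lm:sweep}
Assume (A$_n$). For $\tau>0$ and an integer $q\ge1$, take $\eta=1/(32q^2L)$ and $M=\max(1,\lceil2D(a,b)/(\eta\tau^2)\rceil)$. With probability at least $1-4^{-q}$, and always if $n=1$,
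\begin{equation*}
\Res_{\lambda_\alpha}(x(\alpha))\le\max(\norm{r_a},\norm{r_b})+3\tau\qquad\text{for all }\alpha\in[0,1/2]\enspace.
\end{equation*}
\end{lemma}

\begin{theorem}[Whole path]\label{th:path}
Under (A), a deterministic algorithm computes an $\eps$-stationary path with $O(BN\log^{3/2}(2N))$ gradients.
\end{theorem}

\section{Sparse and Large Scale Optimization}

For the Lasso, very large and very small values of $\lambda$ require no additional work, so the restriction on the range can be removed.

\begin{corollary}[Lasso]\label{co:lasso}
Let $X$ and $y$ be arbitrary, with $\norm X$ known and $K=\norm X\norm y/\eps\ge1$. A path with residual at most $\eps$ in \eqref{eq:lasso} for every $\lambda>0$ can be computed with $O(K\log(2pK)\log^{3/2}(2K))$ products by $X$ and $X^\top$.
\end{corollary}

\begin{remark}[Duality gap]
By the bound in \cite[Section~4]{MY}, a Lasso point with residual at most $\eps$ has a duality gap at most $2(\eps/\lambda)P_\lambda(\beta)$. Every point of the path thus comes with the certificate used by safe screening rules.
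\end{remark}

With many observations, even one pass over the data per grid point is expensive. Sweeps need a full gradient only at their starting node. We can therefore stop the bisection after about $N/\sqrt n$ nodes and sweep through the rest.

\begin{theorem}[Finite sums]\label{th:sum}
Assume (A$_n$) and let $\delta\in(0,1)$. A randomized algorithm returns an $\eps$-stationary path with probability at least $1-\delta$. Its expected number of component gradients is
\begin{equation*}
O\big(B(n+\sqrt nN)\log^{5/2}(2BN/\delta)\big)\enspace.
\end{equation*}
\end{theorem}

This also improves the cost of paths in the usual sense of \cite{Giesen,SafeGrid}, where accuracy is measured in objective value.

\begin{corollary}[Objective error]\label{co:gap}
Assume (A$_n$) and that $F$ is $\mu$-strongly convex, with $\mu$ known. Let $\kappa=L/\mu$ and $0<\gamma<\Delta$. With $\widetilde O(B(n+\sqrt{n\kappa\Delta/\gamma}))$ component gradients in expectation, one obtains with probability at least $1-\delta$ a path such that $P_\lambda(\beta(\lambda))-\min P_\lambda\le\gamma$ on all of $[2^{-B}\lambda_0,\lambda_0]$.
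\end{corollary}

For fixed $B$, a grid of $\sqrt{\Delta/\gamma}$ points with an optimal solver \cite{Katyusha} costs $\widetilde O((n+\sqrt{n\kappa})\sqrt{\Delta/\gamma})$. Corollary~\ref{co:gap} removes the pass over the data at each point. In particular, polylogarithmically many passes give the whole path whenever $\gamma\ge\kappa\Delta/n$.

\subsection{Lower Bounds}

In this subsection, a query returns the value and the gradient of one $f_i$ at one point. Algorithms may be adaptive and randomized, all other computation is free, and the dimension is unrestricted. We denote by $c>0$ a small absolute constant.

\begin{proposition}[One value]\label{pr:single}
Let $n\ge1$, $N\ge1$ and $\lambda>0$. For every algorithm that makes at most $c(n+\sqrt nN)$ queries, there is an instance of (A$_n$) on which its output has $\Res_\lambda(\beta)>\eps$ with probability at least $1/3$. The $f_i$ can be taken quadratic, and $\Omega$ a multiple of the $\ell_1$ norm.
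\end{proposition}

For $n=1$ and deterministic methods, this rate is due to \cite{CDHS}. Our proof uses the hidden Wishart method of \cite{BHSW} and orthogonal blocks as in \cite{WS}. See \cite{DEM} for recent randomized bounds in terms of the condition number. Together with Theorems~\ref{th:path} and~\ref{th:sum}, it shows that for fixed $B$ \emph{the whole path and a single point have the same worst-case complexity, up to logarithms}.

Corollary~\ref{co:gap} is also tight, although the difficulty now comes from the path. A single strongly convex problem only costs $O((n+\sqrt{n\kappa})\log(2\Delta/\gamma))$.

\begin{proposition}[Objective error along the path]\label{pr:gap}
Let $8\le\kappa\le n$ and $0<\gamma<\Delta$. For every algorithm that makes at most $c(n+\sqrt{n\kappa\Delta/\gamma})$ queries, there is an instance of (A$_n$) with $F$ being $(L/\kappa)$-strongly convex on which, with probability at least $1/3$, the returned path has objective error larger than $\gamma$ at some $\lambda\in[\lambda_0/2,\lambda_0]$.
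\end{proposition}

The proof hides independent signs in small bumps, as in lower bounds for parametric integration \cite{HS}.

\section{Discussions}

For the residual criterion, these results answer the design question of \cite{NT} in the worst case. With a single target and exact gradients, no path design can beat a direct optimal solver by more than a constant factor (Proposition~\ref{pr:single}). With many targets, a suitable design solves them all for nearly the cost of one. That design visits the grid by bisection and aims each subproblem at an interpolated residual. It uses the same tolerance everywhere, smaller than $\eps$ by a logarithmic factor.

The comparison is between worst cases over a class. On a well conditioned instance, one solution can be much cheaper than the path, as Proposition~\ref{pr:gap} illustrates. With exact gradients, we claim no improvement over grid search in objective value. We have not optimized constants or measured running times. It remains open whether the factor $\log^{3/2}(2N)$ can be removed, and whether a similar result holds in the $\ell_1$ geometry, where only the column norms of $X$ are bounded.

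\section{Appendix}

We first record the known results that the proofs use. If $f$ is convex and $L$-smooth, $d=x'-x$ and $g=\nabla f(x')-\nabla f(x)$, then $\norm g^2\le L\ip gd$. Hence, for $\eta\le1/L$,
\begin{equation}\label{eq:coco}
\norm{g-d/\eta}^2+\frac{\norm g^2}{\eta L}\le\norm{d/\eta}^2\enspace.
\end{equation}

\begin{lemma}[Known results]\label{lm:known}
Let $G=F+\psi$, where $F$ is convex and $L$-smooth, and $\psi$ is proper, closed and $\sigma$-strongly convex. Let $\hat x$ be the minimizer of $G$, and write $x^+=\prox_{\psi/L}(x-\nabla F(x)/L)$.
\begin{enumerate}
\item[(i)] The vector $e=L(x-x^+)+\nabla F(x^+)-\nabla F(x)$ belongs to $\partial G(x^+)$, and
\begin{equation*}
\norm e^2\le L^2\norm{x-x^+}^2\le2L(G(x)-G(\hat x))\enspace.
\end{equation*}
Moreover, $G(x^+)-G(\hat x)\le\frac L2\norm{x-\hat x}^2$.
\item[(ii)] \cite{LPR} From $x_0$, $k$ steps of FISTA followed by $k$ steps of FISTA-G give a point $x$ with $\norm{x-x^+}=O(\norm{x_0-\hat x}/k^2)$.
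\item[(iii)] \cite[Theorem~2.1]{Katyusha} Under (A$_n$), for $\zeta\le1/2$ and $x_0\in\dom\psi$, Katyusha gives a point $x$ with $\mathbb E\,G(x)-G(\hat x)\le\zeta(G(x_0)-G(\hat x))$ using $O((n+\sqrt{nL/\sigma})\log(1/\zeta))$ component gradients.
\end{enumerate}
\end{lemma}

Item (i) is the standard analysis of a proximal gradient step, combined with \eqref{eq:coco}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:split}}]
Let $\ell=\lambda_a-\lambda_b$ and $\xi=r_m-\bar r$. Then $r_m-r_a=\alpha(r_b-r_a)+\xi$ and $r_b-r_m=(1-\alpha)(r_b-r_a)-\xi$. By \eqref{eq:D2},
\begin{align*}
S(a,m)&=\Omega(\beta_m)-\Omega(\beta_a)+\frac{\ip{r_b-r_a}{\beta_m-\beta_a}}{\ell}+\frac{\ip\xi{\beta_m-\beta_a}}{\alpha\ell}\enspace,\\
S(m,b)&=\Omega(\beta_b)-\Omega(\beta_m)+\frac{\ip{r_b-r_a}{\beta_b-\beta_m}}{\ell}-\frac{\ip\xi{\beta_b-\beta_m}}{(1-\alpha)\ell}\enspace.
\end{align*}
Add the two lines and use $(1-\alpha)(\beta_m-\beta_a)-\alpha(\beta_b-\beta_m)=\beta_m-\bar\beta$.
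\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:correct}}]
Let $\hat x_\sigma$ minimize $G_\sigma=\Phi+\frac\sigma2\norm{\cdot-\bar\beta}^2$, and let $R_\sigma=\norm{\hat x_\sigma-\bar\beta}$. Comparing the objective values for two parameters shows that $R_\sigma$ is nonincreasing in $\sigma$. In a trial, write $d=\norm{\beta-\bar\beta}$ and $e=\xi+\sigma(\beta-\bar\beta)\in\partial G_\sigma(\beta)$. Strong convexity gives $\norm{\beta-\hat x_\sigma}\le\norm e/\sigma$. So \eqref{eq:trial} implies
\begin{equation*}
\frac d2\le R_\sigma\le\frac{3d}2,\qquad
\frac{\sigma d}2\le\norm\xi\le\frac{3\sigma d}2,\qquad
w\ge\frac{\sigma d^2}2\enspace.
\end{equation*}
The subgradient inequality gives $w\le\Phi(\bar\beta)-\Phi(\beta)$.

If the first trial is the last, then $\sigma=L$ and $d\le2\tau/L$. Any other trial follows one with parameter $4\sigma$ whose vector $\xi'$ was too large, so
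\begin{equation*}
\tau<\norm{\xi'}\le12\sigma R_{4\sigma}\le12\sigma R_\sigma\le18\sigma d\enspace.
\end{equation*}
Therefore $w\ge\tau d/36\ge\tau^2/(648\sigma)$. Since $w\le\Phi(\bar\beta)-\inf\Phi$, the routine terminates, and the stated inequalities follow.

To implement a trial, it is enough to reach
\begin{equation}\label{eq:enough}
\norm e\le\sigma R_\sigma/3\enspace.
\end{equation}
Indeed, this gives $d\ge2R_\sigma/3$ and hence \eqref{eq:trial}. By Lemma~\ref{lm:known}(i) and (ii), started at $\bar\beta$, it takes $O(\sqrt{L/\sigma})$ gradients. These bounds form a geometric series over the trials, with sum $O(1+\sqrt{Lw}/\tau)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:budget}}]
Lemma~\ref{lm:correct} applies to every call. At the endpoints, $\Phi=P_\lambda\ge\inf F$ and $\bar\beta=0$. At an inner node, $\Phi=(1-\alpha)\Phi_a+\alpha\Phi_b$ is bounded below, and $\bar\beta\in\dom\Omega$ by convexity.

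The bisection has at most $J$ levels. The endpoints have $\norm{r_t}\le\tau$, and an inner node has $\norm{r_m}\le\max(\norm{r_a},\norm{r_b})+\tau$. So all residuals are at most $(J+1)\tau=\eps$.

For $t\in\{0,T\}$, Lemma~\ref{lm:correct} gives $0\le w_t\le\Delta-\lambda_t\Omega(\beta_t)$. As $\tau^2\le L\Delta$, it also gives $\norm{\beta_t}\le38\Delta/\tau$. Let $\ell_0=\lambda_0-\lambda_T\le\lambda_T$. By \eqref{eq:D2},
\begin{equation*}
D(0,T)\le\lambda_T\Omega(\beta_T)+2\tau\cdot\frac{76\Delta}\tau\le153\Delta\enspace.
\end{equation*}
For $0<m<T$, let $\ell_m$ be the length of the interval split by node $m$. Summing Lemma~\ref{lm:split} over all splits, with $w_m\ge0$ and $\alpha(1-\alpha)\le1/4$, we get
\begin{equation*}
\sum_{t=1}^TS(t-1,t)+4\sum_{m=1}^{T-1}\frac{w_m}{\ell_m}\le S(0,T)\le\frac{153\Delta}{\ell_0}\enspace.
\end{equation*}
Both sums are nonnegative, which proves the second inequality. The intervals split at one level do not overlap, so $\sum_{m=1}^{T-1}\ell_m\le J\ell_0$. By the Cauchy--Schwarz inequality,
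\begin{equation*}
\sum_{m=1}^{T-1}\sqrt{w_m}\le\Big(J\ell_0\cdot\frac{153\Delta}{4\ell_0}\Big)^{1/2}\le7\sqrt{J\Delta}\enspace.
\end{equation*}
The endpoints add at most $2\sqrt\Delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:grid}}]
By Lemma~\ref{lm:correct} and Proposition~\ref{pr:budget}, the number of gradients in Algorithm~\ref{alg} is
\begin{equation*}
O\Big(T+\frac{\sqrt L}\tau\sum_t\sqrt{w_t}\Big)=O\big(T+N(J+1)^{3/2}\big)\enspace.
\end{equation*}
Split the given values among the $B$ intervals $[2^{-j}\lambda_0,2^{1-j}\lambda_0]$, $j\in[B]$, and run the algorithm on each group. A group with one value needs only $\texttt{Correct}(\lambda,0,0,\eps)$, which costs $O(N)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:sweep}}]
On $\dom\Omega$, define
\begin{equation*}
E_\alpha(x)=(F+\Psi_\alpha)(x)-(F+\Psi_\alpha)(\beta_a),\qquad H=E_0-E_1\enspace.
\end{equation*}
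Then $E_\alpha=E_0-\alpha H$ and $H(x_0)=0$. By \eqref{eq:D1}, $E_1\ge-D$, where $D=D(a,b)$. Set $z_0=-v_0$ and $z_{k+1}=(x_k-x_{k+1})/\eta-v_k$, so that $z_k\in\partial\Psi_{kh}(x_k)$ for all $k$. Finally, let
\begin{equation*}
u_k=v_k+z_k,\qquad g_k=v_{k+1}-v_k,\qquad e_k=v_k-\nabla F(x_k)\enspace.
\end{equation*}
We have $u_0=e_0=0$. Fix $k<M$ and $\alpha=kh+h'$ with $0<h'\le h$. Write $x=x(\alpha)$, $d=x-x_k$ and $z=-d/\eta-v_k\in\partial\Psi_\alpha(x)$.

\emph{Step 1: the steps are controlled by $H$.}
The subgradient inequalities for $z$ and $z_k$ give $\ip{z-z_k}d\ge-h'(H(x)-H(x_k))$. We substitute $z-z_k=-d/\eta-u_k$ and use $2\ip{u_k}{d/\eta}\ge-\norm{u_k}^2-\norm{d/\eta}^2$ to obtain
\begin{equation}\label{eq:step}
\norm{d/\eta}^2\le\norm{u_k}^2+\frac{2h'}\eta\big(H(x)-H(x_k)\big)\enspace.
\end{equation}
For $h'=h$ we have $u_{k+1}=g_k-d/\eta$. Applying \eqref{eq:coco} to $f_{i_k}$ and summing gives, for all $k\le M$,
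\begin{equation}\label{eq:energy}
\norm{u_k}^2+\frac1{\eta L}\sum_{l<k}\norm{g_l}^2\le\frac{2h}\eta H(x_k)\enspace.
\end{equation}
In particular, $H(x_k)\ge0$.

\emph{Step 2: $H$ is controlled by the gradient errors.}
Smoothness of $F$ and the subgradient inequality for $z$ give
\begin{equation*}
E_\alpha(x)\le E_\alpha(x_k)-\ip{e_k}d-\frac{\norm d^2}{2\eta}\le E_{kh}(x_k)+\frac\eta2\norm{e_k}^2\enspace,
\end{equation*}
where the last step uses $H(x_k)\ge0$. By induction, $E_\alpha(x)\le\frac\eta2\sum_{l\le k}\norm{e_l}^2$. Since $E_\alpha=E_1+(1-\alpha)H$ and $\alpha\le1/2$,
\begin{equation*}
H(x)\le2D+\eta\sum_{l\le k}\norm{e_l}^2\enspace.
\end{equation*}
Suppose that $\norm{e_l}\le\tau$ for all $l\le k$. By the choice of $M$, the values $H(x_k)$, $H(x)$ and $H(x_{k+1})$ are then at most $2\eta M\tau^2$. Inequalities \eqref{eq:step} and \eqref{eq:energy} give, for every outcome of $i_k$,
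\begin{gather}
\norm{d/\eta}^2\le\frac2\eta\big((h-h')H(x_k)+h'H(x)\big)\le2\tau^2\enspace,\notag\\
\sum_{l\le k}\norm{g_l}^2\le Q:=2\eta L\tau^2\enspace.\label{eq:Q}
\end{gather}
By \eqref{eq:coco}, the vector $\nabla F(x)+z=\nabla F(x)-\nabla F(x_k)-d/\eta-e_k$ has norm at most $(1+\sqrt2)\tau$. Adding $(1-\alpha)r_a+\alpha r_b$ to it gives an element of $\partial P_{\lambda_\alpha}(x)$. The conclusion thus holds whenever $\max_k\norm{e_k}\le\tau$. If $n=1$, all $e_k$ vanish.

\emph{Step 3: the gradient errors stay small.}
The sequence $(e_k)$ is a martingale whose increments are the $g_k$ minus their conditional means. Stop it at time $M$, or earlier if its norm exceeds $\tau$. By \eqref{eq:Q}, the stopped martingale has increments of norm at most $2\sqrt Q$. Moreover, after any stopping time, the conditional expectation of the sum of its squared increments is at most $Q$.

Let $\nu_0=0$, and let $\nu_{j+1}$ be the first time after $\nu_j$ at which it is farther than $2\sqrt Q$ from $e_{\nu_j}$. Given the past at a finite $\nu_j$, Doob's inequality shows that $\nu_{j+1}$ is finite with probability at most $1/4$. So $\nu_q=\infty$ with probability at least $1-4^{-q}$. Between two such times the martingale moves by at most $4\sqrt Q$. On the event $\nu_q=\infty$, its norm therefore never exceeds $4q\sqrt Q=\tau$.
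\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{th:path} and~\ref{th:sum}}]
We treat each interval $[2^{-j}\lambda_0,2^{1-j}\lambda_0]$ separately. Run Algorithm~\ref{alg} with tolerance $\eps/2$ on an arithmetic grid with $T=\lceil N/\sqrt n\rceil$ steps. By Proposition~\ref{pr:budget}, $\sum_tD(t-1,t)\le153\Delta/T$. Then run two sweeps in each cell, taking $\tau=\eps/6$ in Lemma~\ref{lm:sweep}. If they all succeed, the residual is at most $\eps$ everywhere. Including their initial gradients, they cost
\begin{equation*}
O\big(nT+q^2N^2/T\big)=O\big(n+q^2\sqrt nN\big)\enspace.
\end{equation*}
For Theorem~\ref{th:path}, take $n=q=1$ and bound the cost of the nodes by Theorem~\ref{th:grid}.

For Theorem~\ref{th:sum}, take $q=\lceil\log_4(2BT/\delta)\rceil$, so that all $2BT$ sweeps succeed with probability at least $1-\delta$. Implement each trial of \texttt{Correct} as follows. On $G_\sigma$, make one proximal gradient step from $\bar\beta$, run Katyusha with $\zeta=\sigma^2/(18L^2)$, and make one more proximal gradient step. Lemma~\ref{lm:known} gives $\mathbb E\norm e^2\le\sigma^2R_\sigma^2/18$, so \eqref{eq:enough} holds with probability at least $1/2$. Condition \eqref{eq:trial} can be checked exactly, and we repeat until it holds. Given the past, the expected cost of a trial is $O((n+\sqrt{nL/\sigma})\log(2L/\sigma))$.

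Let $\Lambda=\log(2N)$, so that $J+1=O(\Lambda)$. By Lemma~\ref{lm:correct} and Proposition~\ref{pr:budget}, in every execution all trials have $\log(2L/\sigma)=O(\Lambda)$. Hence there are $O(T\Lambda)$ trials. By the same results, the sum of $\sqrt{L/\sigma}$ over all trials is $O(T+N\Lambda^{3/2})$. The nodes thus cost $O(nT\Lambda^2+\sqrt nN\Lambda^{5/2})$ in expectation. We conclude with $nT\le n+\sqrt nN$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{co:lasso} and~\ref{co:gap}}]
For the Lasso, $\beta=0$ is optimal when $\lambda\ge\lambda_0:=\norm X\norm y$. Apply Theorem~\ref{th:path} with tolerance $\eps/2$ and $B=\lceil\log_2(2\sqrt pK)\rceil$, so that $2^{-B}\lambda_0\le\eps/(2\sqrt p)$. Subgradients of $\norm\cdot_1$ have norm at most $\sqrt p$. Keeping the last point for all smaller $\lambda$ thus adds at most $\eps/2$ to its residual.

For Corollary~\ref{co:gap}, strong convexity gives $P_\lambda(\beta)-\min P_\lambda\le\Res_\lambda(\beta)^2/(2\mu)$. Apply Theorem~\ref{th:sum} with $\eps=\sqrt{\mu\gamma}$.
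\end{proof}

In the two remaining proofs the instance is random, so it suffices to consider deterministic algorithms.

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:single}}]
Take $\Omega=\eps\norm\cdot_1/(4\lambda\sqrt p)$. Then $\Res_\lambda(\beta)\ge\norm{\nabla F(\beta)}-\eps/4$, so the algorithm fails whenever $\norm{\nabla F(\beta)}\ge\sqrt2\,\eps$.

\emph{The term $n$.}
Let $p=1$ and $f_i(\beta)=L\beta^2/2$. Add $\omega n\sqrt{2L\Delta}\,\beta$ to one uniformly chosen component, where $\omega$ is a random sign. Then $F(0)-\min F=\Delta$. With at most $n/4$ queries, that component is missed with probability at least $3/4$. Hence $\omega\beta\ge0$ with probability at least $3/8$. In that case $|F'(\beta)|\ge\sqrt2\,\eps$ and $F(\beta)-\min F\ge\Delta$. This proves the claim when $N/\sqrt n$ is below any fixed constant. From now on we assume that $N/\sqrt n$ is large.

\emph{One block.}
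Let $W=ZZ^\top$, where $Z$ is a $k\times m$ standard Gaussian matrix and $k$ is large. Let $b$ be a fixed unit vector. In an orthonormal basis starting with the direction of a first query,
\begin{equation*}
W=\begin{pmatrix}\sqrt a\\ g\end{pmatrix}\begin{pmatrix}\sqrt a\\ g\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&W'\end{pmatrix}\enspace.
\end{equation*}
Here $a\sim\chi^2_m$, the vector $g$ is standard Gaussian, $W'$ is a matrix of the same kind with sizes $(k-1,m-1)$, and the three are independent. This follows by projecting the rows of $Z$ on the first row. The product reveals exactly $(a,g)$, and later products reduce to products by $W'$. We may assume that the queries are linearly independent. By induction, the transcript of $q$ products is then a function, not depending on $m$, of independent Gaussian vectors and variables $a_l\sim\chi^2_{m-l}$, $0\le l<q$.

The density ratio of $\chi^2_{d+2}$ to $\chi^2_d$ is $a/d$, and its second moment under $\chi^2_d$ is $1+2/d$. Take $q=\lfloor10^{-5}k\rfloor$. The transcripts for $m=k+1$ and $m=k-1$ have chi-square divergence at most $(1+4/k)^q-1\le10^{-4}$. Their total variation distance is therefore at most $0.01$.

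Call $x$ \emph{good} if $\norm{Wx-b}<0.01/\sqrt k$. One product reveals whether $x$ is good. For $m=k-1$, the matrix $W$ has a uniformly distributed unit null vector $u$, and $\norm{Wx-b}\ge|\ip ub|$ for all $x$. The density of $\ip ub$ is at most $\sqrt{k/(2\pi)}$, so a good point exists with probability at most $0.01$. Consequently, for $m=k+1$, an algorithm with fewer than $q$ products finds a good point with probability at most $0.02$.

For $m=k+1$ we have $1/(b^\top W^{-1}b)\sim\chi^2_2$ and $\mathbb E\norm W=O(k)$. So for an absolute constant $C$, the event
\begin{equation*}
\norm W\le Ck,\qquad b^\top W^{-1}b\le C
\end{equation*}
has probability at least $0.99$. Conditionally on it, the success probability is at most $0.03$.

\emph{All blocks.}
Let $k=\lfloor N/(200C\sqrt n)\rfloor$ and $\varrho^2=2k\Delta/L$. Draw $W_1,\dots,W_n$ independently from this conditional law. For $\beta=(\beta^1,\dots,\beta^n)\in(\bbR^k)^n$, set
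\begin{equation*}
f_i(\beta)=\frac L{Ck}\Big(\frac12\ip{\beta^i}{W_i\beta^i}-\varrho\ip b{\beta^i}\Big)\enspace.
\end{equation*}
Each $f_i$ is convex and $L$-smooth, and $F(0)-\min F\le L\varrho^2/(2k)=\Delta$. A query to $f_i$ is simulated by one product by $W_i$.

Consider the event that block $i$ receives fewer than $q$ queries and that the output $\beta^i/\varrho$ is good for $W_i$. The other blocks can be simulated, so this event has probability at most $0.03$. By Markov's inequality, with probability at least $0.94$ it occurs for fewer than $n/2$ blocks. With at most $nq/4$ queries in total, at most $n/4$ blocks receive $q$ queries or more. At least $n/4$ outputs are then not good, and
\begin{equation*}
\norm{\nabla F(\beta)}^2\ge\Big(\frac{L\varrho}{Ckn}\Big)^2\cdot\frac n4\cdot\frac{10^{-4}}k=\frac{10^{-4}L\Delta}{2C^2nk^2}\ge2\eps^2\enspace.
\end{equation*}
Finally, $nq/4\ge c(n+\sqrt nN)$.
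\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:gap}}]
Let $\mu=L/\kappa$, and set
\begin{equation*}
R=\sqrt{8\Delta/L},\qquad h=1700\sqrt{n\gamma/(\kappa L)},\qquad M=\lfloor R/(2h)\rfloor\enspace.
\end{equation*}
If $M=0$, then $\sqrt{n\kappa\Delta/\gamma}=O(n)$, and the first instance of the previous proof applies with $\Omega=0$. Assume now that $M\ge1$.

Draw independent uniform signs $\omega_{ij}$ for $i\in[n]$ and $j\in\mathbb Z$, and let $\chi_i(t)=\omega_{i,\lfloor t\rfloor}\sin^2(\pi t)/20$. This function is continuously differentiable, with $|\chi_i'|\le\pi/20$ and $|\chi_i''|\le1$ almost everywhere. Let $\varphi$ be the Huber function, defined by $\varphi(0)=0$ and $\varphi'(t)=\max(-1,\min(t,1))$. For $\beta=(s,x)\in\bbR\times\bbR^n$, set $\Omega(\beta)=LR|s|/(4\lambda_0)$ and
\begin{equation*}
f_i(s,x)=\frac L8(s-R)^2+\frac\mu2\norm x^2+\frac{Lh^2}{16}\,\varphi\Big(\frac{x_i}h-\chi_i\Big(\frac sh\Big)\Big)\enspace.
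\end{equation*}
Let $\mathbf e_s$ and $\mathbf e_i$ be the basis vectors of the coordinates $s$ and $x_i$. Almost everywhere, the Hessian of the last term is $\frac L{16}(\varphi''vv^\top-\varphi'\chi_i''\mathbf e_s\mathbf e_s^\top)$, with $v=\mathbf e_i-\chi_i'\mathbf e_s$. It lies between $-\frac L{16}\mathbf e_s\mathbf e_s^\top$ and $\frac{3L}{16}I$. As $\mu\le L/8$, each $f_i$ is $\mu$-strongly convex and $L$-smooth. Also $F\ge0$ and $F(0)=\Delta$.

For $0\le j<M$, let $s_j=(j+\frac12)h$ and $\lambda^{(j)}=\lambda_0(1-s_j/R)\in[\lambda_0/2,\lambda_0]$. Replace $|s|$ by $s$ in $P_{\lambda^{(j)}}$, and let $(\hat s,\hat x)$ minimize the resulting lower bound. Stationarity in $s$ gives $|\hat s-s_j|\le\pi h/80\le h/25$. Hence $\hat s>0$, so this point also minimizes $P_{\lambda^{(j)}}$. It follows as well that $\omega_{ij}\chi_i(\hat s/h)\ge1/25$. Stationarity in $x$, together with $\kappa\le n$, gives
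\begin{equation*}
\hat x_i=\frac{\kappa h}{\kappa+16n}\,\chi_i(\hat s/h),\qquad\text{so}\qquad\omega_{ij}\hat x_i\ge\frac{\kappa h}{425\,n}\enspace.
\end{equation*}
Suppose that the point returned at $\lambda^{(j)}$ has $\omega_{ij}x_i\le0$ for at least $n/4$ indices $i$. By strong convexity, its objective error is at least
\begin{equation*}
\frac\mu2\cdot\frac n4\cdot\Big(\frac{\kappa h}{425\,n}\Big)^2=2\gamma\enspace.
\end{equation*}

The answer to a query depends on only one sign. After at most $nM/2$ queries, at least $nM/2$ of the signs with $0\le j<M$ are still uniform and independent of the output. With probability at least $1/2$, at least half of these are missed by the corresponding coordinates of the path. Some $j$ then has at least $n/4$ errors. We conclude with $nM/2\ge c(n+\sqrt{n\kappa\Delta/\gamma})$.
\end{proof}

\end{document}
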